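# A Nearly Tight Lower Bound on the Evaluation Cost of Composite Functional Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite functional gradient learning adds one layer to the generator in each round, so $T$ rounds of training with fresh inputs take time quadratic in $T$. This paper determines how much of that cost can be removed. The discriminators form a finite, bounded class accessed by evaluation, and each round must select one whose population logistic loss is within $\alpha$ of the best. We prove that every algorithm needs $\tilde\Omega(T^{3/2}/\alpha+T/\alpha^2)$ evaluations in the worst case, provided that $T$ and $1/\alpha$ exceed polylogarithmic thresholds. The bound holds in the plane, with logarithmically many smooth discriminators, even if the real and initial densities are known. A reweighted input pool attains it up to logarithmic factors and the size of the class, in every dimension. On the line, with increasing layers and discriminators of bounded variation, the cost is linear in $T$.

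## 1. Introduction

Let $p_*$ be the density of real data on $\mathbb R^r$, and let $G_0(Z)$ be the output of an initial generator on a random input $Z$. The composite functional gradient method (CFG) of Johnson & Zhang (2018) improves the generator in rounds. Round $t$ fits a discriminator $D$ by logistic regression between real and generated data, and then appends a layer:

$$G_t(Z)=G_{t-1}(Z)+\eta\,\nabla D(G_{t-1}(Z)). \tag{1}$$

Their descent theorem concerns the distribution of $G_{t-1}(Z)$. The discriminator therefore has to be good for that distribution, and not only for the points on which it was trained.

A fresh generated point in round $t$ costs $t-1$ layer evaluations. Johnson and Zhang note that this can make training cost $O(T^2)$, and that this is prohibitive for images. Related costs arise for discriminator flows (Franceschi et al., 2023) and virtual particle methods (Das & Nagaraj, 2023). One remedy proposed by Johnson and Zhang is an *input pool*, a fixed set of inputs whose images are cached. A pool is cheap to update. However, the layers come to depend on it, so it may stop representing the generator, and no guarantee is given for it. One could also refresh the pool, try out future layers before committing to them, or fit a cheap surrogate of the generator.

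This paper proves a lower bound that covers all such strategies. For a finite class of bounded discriminators, selecting an $\alpha$-optimal one in each of $T$ rounds can require

$$\tilde\Omega\big(T^{3/2}/\alpha+T/\alpha^{2}\big) \tag{2}$$

evaluations. This holds when $T\ge C\Lambda$ and $\alpha\le c/\Lambda^2$, where $\Lambda=\ln(T/\alpha)$. The hard instances are two-dimensional and have $O(\Lambda)$ discriminators. For classes of this size we also give an algorithm that matches (2) up to logarithms. Thus the exponent 2 can be lowered to $3/2$ and no further. The result concerns the cost of carrying out the rounds accurately. It does not bound the cost of approximating $p_*$ by other means.

**Notation.** We write $\ell(u)=\ln(1+e^u)$ and $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of logarithms.

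## 2. Theory

We define the computational problem, state the lower bound, and then discuss its consequences.

### 2.1 Assumptions and definitions

**Accurate runs.** An instance consists of $p_*$, the density $p_0$ of $G_0(Z)$, a step size $\eta$, and differentiable functions $D_1,\dots,D_K:\mathbb R^r\to[-B,B]$. A sequence $j_1,\dots,j_T\in[K]$ defines generators by (1), with $D=D_{j_t}$ in round $t$. The population loss in that round is

$$R_t(j)=\mathbb E_{x\sim p_*}\,\ell(-D_j(x))+\mathbb E\,\ell\big(D_j(G_{t-1}(Z))\big).$$

The sequence is an *$\alpha$-run* if $R_t(j_t)\le\min_jR_t(j)+\alpha$ for every $t\le T$. This is Algorithm 1 of Johnson & Zhang (2018) with scaling factor 1, with each regression solved to population accuracy $\alpha$.

**Evaluations.** An evaluation submits $j$ and any point $x$, and receives $D_j(x)$ and $\nabla D_j(x)$. All other computation is free. Algorithms may be randomized, and they need not announce any $j_t$ until the end.

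**The strong discriminator condition.** For a generated density $p$, put $\mathcal D=\ln(p_*/p)$. The theory of Johnson and Zhang assumes that $\mathcal D$ is bounded and that

$$\int p_*\max(1,\|\nabla\ln p_*\|)\big(|D-\mathcal D|+|e^D-e^{\mathcal D}|\big)\,dx\le\epsilon. \tag{3}$$

### 2.2 Analyzing the cost of $T$ rounds

**Theorem 2.1.** *There are absolute constants $B,C,c>0$ with the following property. Let $\alpha\in(0,1/2)$, $\epsilon>0$ and $\Lambda=\ln(T/\alpha)$. Suppose that $T\ge C\Lambda$ and $\alpha\le c/\Lambda^2$. Then there is a distribution over instances on $\mathbb R^2$, with $\eta=1$ and $K\le C\Lambda$, such that:*

1. *$p_*$ is a Gaussian with identity covariance, and $p_0$ is smooth and positive. Each $D_j$ is smooth, is constant outside a disc of radius $B$, and satisfies $|D_j|\le B$, $\|\nabla D_j\|\le B$ and $\|\nabla^2D_j\|\le1/2$.*
2. *For every generator with at most $T$ layers, $\mathcal D$ is bounded and every $D_j$ satisfies (3).*
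3. *Suppose that an algorithm is told $p_0$ and $p_*$, makes at most $Q$ evaluations, and outputs an $\alpha$-run with probability at least $1/2$. Then*

$$Q\ge c\left(\frac{T^{3/2}}{\alpha\Lambda^4}+\frac{T}{\alpha^2\Lambda^5}\right).$$

The proof is in Appendix A. Appending unused coordinates gives the same bound on $Q$ in every dimension $r\ge2$.

A method that evaluates only at the images of a pool of $m$ inputs makes at most $mKT$ evaluations. It therefore needs $m=\tilde\Omega(\sqrt T/\alpha+1/\alpha^2)$, however it processes the values. In particular, pools of polylogarithmic size cannot give this accuracy guarantee. At $\alpha=T^{-1/2}$, the theorem says that nearly quadratic cost is unavoidable.

Parts 1 and 2 show that smoothness, invertible layers and condition (3) do not remove the cost. Part 2 is possible because (3) is weighted by $p_*$, while the hard decisions concern generated mass far from the real data. That mass stays far away, so the generators in our instances do not converge to $p_*$.

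The proof builds a tree of decisions in which the inputs used to make correct choices gradually become uninformative. Each input can contribute only $\tilde O(\sqrt T)$ to a correlation that must reach $\tilde\Omega(T/\alpha)$. Bringing a replacement input to the later rounds costs $\tilde\Omega(T)$ evaluations. We compress the tree to polynomially many states and simulate it by gradient steps in the plane.

## 3. Input Pool Algorithms

### 3.1 A plain pool on the line

The dimension in Theorem 2.1 cannot be lowered.

**Proposition 3.1.** *Let $r=1$. Suppose that each layer $x\mapsto x+\eta D_j'(x)$ is increasing and that each $D_j$ has total variation at most $V$. Take a pool of $m=\lceil32V^2/\alpha^2\rceil$ inputs and $m$ real samples. Minimizing the empirical loss in each round gives an $\alpha$-run with probability at least $0.9$, using $O(mKT)$ evaluations.*

**Proof.** An empirical distribution function deviates from the true one by more than $u$ with probability at most $2e^{-2mu^2}$ (Massart, 1990). So with probability at least $0.9$, the deviation is at most $\alpha/(4V)$ both for the real sample and for the images of the pool under $G_0$.

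For every increasing $\phi$, the functions $\ell(D_j\circ\phi)$ and $\ell(-D_j)$ have variation at most $V$. Integration by parts shows that every empirical loss is within $\alpha/2$ of its population value, simultaneously for all compositions of layers. ∎

### 3.2 A reweighted pool in any dimension

**Theorem 3.2.** *Let $\alpha\in(0,1/2)$ and $|D_j|\le B$ for all $j$, in any dimension. Given samples of $Z$ and of $p_*$, an algorithm outputs an $\alpha$-run with probability at least $0.9$ using*

$$O_B\Big(K\big(T^{3/2}/\alpha+T/\alpha^2\big)\ln^5(KT/\alpha)\Big)$$

*evaluations.*

The algorithm divides a single pool into blocks. Decisions are made by noisy tests on the first block, and each block is checked against the next. When two blocks disagree, both are reweighted. Appendix B gives the details.

### 3.3 Relation to xICFG and to adaptive data analysis

The xICFG algorithm of Johnson and Zhang periodically replaces the generator by a small approximator. It follows a different sequence of generators, so Theorem 2.1 does not bound its running time. The theorem does show that, in the worst case, a surrogate built from fewer evaluations cannot stand in for the composite generator when discriminators are selected.

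Reusing a sample for adaptively chosen queries is the subject of adaptive data analysis. For $k$ queries, $\tilde O(\sqrt k/\alpha^2)$ samples suffice (Bassily et al., 2016), and fingerprinting attacks show that order $\sqrt k/\alpha$ are needed (Hardt & Ullman, 2014; Steinke & Ullman, 2015). The dependence on $\alpha$ is studied by Lyu & Talwar (2024) and Gribelyuk et al. (2026). Our upper bound belongs to this line of work, and we claim no priority for Lemma B.1 as a result about statistical queries. Its proof combines holdout checks (Dwork et al., 2015), privacy accounting that charges only positive answers (see Cohen & Lyu, 2023), and online gradient descent (Zinkevich, 2003).

Our main contribution is the lower bound. From Steinke & Ullman (2015; 2017) we take correlation scores, the removal of high-scoring individuals, and Beta priors. Beimel et al. (2022) used adaptive data analysis to bound the running time of dynamic algorithms. These interactive attacks rely on an adversary that the algorithm cannot rewind. A CFG instance is fixed in advance, and the algorithm can explore any continuation and backtrack. It could then use the removal of individuals to learn the hidden parameters on which the usual scores depend.

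We avoid this leak by making the algorithm supply the centering of the scores through its own decisions. Accuracy forces that centering to be correct. The planar simulation also uses random labels, as in generic group lower bounds (Shoup, 1997), and stores a state in the digits of a coordinate, as in Moore (1990).

## 4. Conclusion

For small classes of bounded discriminators and the parameter range of Theorem 2.1, running CFG with an accurate discriminator in every round has worst-case evaluation cost $\tilde\Theta(T^{3/2}/\alpha+T/\alpha^2)$. A reweighted input pool is nearly optimal, and the superlinear cost appears already in the plane. We do not know whether the bound persists when accuracy is required only on average over the rounds, or when the run is promised to converge to $p_*$.

# Appendix

## A. Main theorem and its proof

We prove a lower bound for a game on a tree, compress the game into a table, and realize the table as a CFG instance.

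### A.1 A game on a tree

Let $n$ be an even integer larger than a suitable absolute constant, and let $0<\gamma\le2^{-18}$. Put

$$\kappa=(2^{17}\gamma)^{-2}\ge4,\qquad \sigma=\lceil4\sqrt{n\ln n}\,\rceil,\qquad N=\lceil4n/\gamma^2\rceil.$$

Nodes are words over $\{\pm1\}$ of length at most $2n$. For each node $v$ of even length, independently draw $\mu_v\in[-1,1]$ with density proportional to $(1-\mu^2)^{\kappa/2-1}$. Given these values, draw independent bits $\xi_{v,i}\in\{\pm1\}$ of mean $\mu_v$, one for each *individual* $i\in[N]$.

Write a path as $(a_1,b_1,\dots,a_n,b_n)$. Let $v_k$ be its prefix of length $2(k-1)$, and abbreviate $\mu_k=\mu_{v_k}$ and $\xi_{k,i}=\xi_{v_k,i}$. Define scores by $S_{i,0}=0$ and

$$S_{i,k}=S_{i,k-1}+(a_k\xi_{k,i}-b_k)\,\mathbf 1\{|S_{i,k-1}|\le\sigma\}.$$

A score freezes when it leaves $[-\sigma,\sigma]$, so $|S_{i,k}|\le\sigma+2$. Each individual has a *display* in $[-1,1]$ at each node:

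$$o(v_k,i)=\xi_{k,i}\,\mathbf 1\{|S_{i,k-1}|\le\sigma\},\qquad o(v_ka_k,i)=\frac{S_{i,k-1}}{\sigma+2}.$$

Displays at leaves are zero. Let $\bar o(v)$ be the average display over $i$. A path is *valid* if, at each proper prefix $v$, the next letter $e$ satisfies $e\,\bar o(v)\ge-\gamma$.

A player sees all displays at the root, and these pairs count as visited. It may *visit* any pair $(v,i)$ once it has visited $(\mathrm{parent}(v),i)$. The visit costs one unit and reveals $o(v,i)$. At the end the player outputs a path.

Define $\Delta_k=\sum_{l\le k}(a_l\mu_l-b_l)$ and $I=\{n/2+1,\dots,n\}$.

**Lemma A.1.** *With probability at least $0.99$, every valid path satisfies*

$$\max_k|\Delta_k|\le\sigma/2,\qquad \sum_{k\in I}a_k\mu_k\ge4\gamma n.$$

**Proof.** Given $\mu=(\mu_v)$, the displays at a fixed node are i.i.d. By Hoeffding's inequality and a union bound,

$$\big|\bar o(v)-\mathbb E[o(v,1)\mid\mu]\big|\le\gamma\quad\text{for all }v, \tag{4}$$

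except with probability $2\cdot4^ne^{-2n}$.

The density of $\mu_v$ is at most $\Gamma(\frac{\kappa+1}2)/(\sqrt\pi\,\Gamma(\frac\kappa2))\le\sqrt\kappa/2$. Hence $\Pr(|\mu_v|\le32\gamma)\le2^{-12}$. Except with probability $4^n2^{n/2}2^{-3n}=2^{-n/2}$, every path has at least $n/4$ indices $k\in I$ with $|\mu_k|>32\gamma$. Assume this event and (4), and fix a valid path. Conditional expectations below treat the path as a fixed word.

Put $A=2\gamma(\sigma+2)+1$, so that $A+2\le\sigma/2$. We show by induction that $|\Delta_k|\le A+2$. Suppose that this holds before step $k$. Given $\mu$, an unfrozen score equals $\Delta_l$ plus the martingale $\sum_{l'\le l}a_{l'}(\xi_{l',1}-\mu_{l'})$. The maximal form of Hoeffding's inequality gives

$$\Pr\big(|S_{1,k-1}|>\sigma\mid\mu\big)\le2e^{-\sigma^2/(8n)}\le2n^{-2}. \tag{5}$$

Freezing changes a score by at most $2n$, so $|\mathbb E[S_{1,k-1}\mid\mu]-\Delta_{k-1}|\le1$. Validity and (4) now give $b_k\Delta_{k-1}\ge-A$.

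If $|\Delta_{k-1}|\le A$, then $|\Delta_k|\le A+2$. Otherwise $b_k$ is the sign of $\Delta_{k-1}$, and $|\Delta_k|\le\max(|\Delta_{k-1}|,2)$. This completes the induction.

By (5), $\mathbb E[o(v_k,1)\mid\mu]=\pi_k\mu_k$ for some $\pi_k\ge1/2$. Validity and (4) give $a_k\mu_k\ge-4\gamma$, and therefore $a_k\mu_k\ge|\mu_k|-8\gamma$. The sum over $I$ is at least $8\gamma n-4\gamma n$. ∎

**Lemma A.2.** *A player that makes at most $Q$ visits and outputs a valid path with probability at least $1/4$ has*

$$Q\ge c\left(\frac{n^{3/2}}{\gamma\sqrt{\ln n}}+\frac n{\gamma^2}\right). \tag{6}$$

**Proof.** We may assume that no visit is repeated. Before visiting $(v,i)$, the player has seen the displays of $i$ at all ancestors of $v$. These determine the score, since its definition does not involve $\mu$. Thus a visit reveals either nothing new or one new bit $\xi_{v,i}$, and the player knows in advance which.

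Let $m_v$ and $s_v$ be the number and the sum of the bits revealed at $v$. Given the player's coins and all replies, the $\mu_v$ are independent, with

$$\frac{1+\mu_v}2\sim\mathrm{Beta}\Big(\frac{\kappa+m_v+s_v}2,\frac{\kappa+m_v-s_v}2\Big).$$

So $\mu_v$ has conditional mean $s_v/(m_v+\kappa)$ and conditional variance at most $1/(m_v+\kappa)$.

For the output path, define

$$W=\sum_{k\in I}a_k(s_{v_k}-m_{v_k}\mu_k).$$

Then $W-\kappa\sum_{k\in I}a_k\mu_k$ has conditional mean zero and conditional variance at most $Q+\kappa n$. With probability at least $0.99$, it is at least $-10\sqrt{Q+\kappa n}$. If the path is also valid and Lemma A.1 applies, then for large $n$,

$$W+10\sqrt Q\ \ge\ 4\kappa\gamma n-10\sqrt{\kappa n}\ \ge\ 2^{-16}n\sqrt\kappa. \tag{7}$$

We bound $W$ from above in two ways.

First, the indices $k$ at which $\xi_{k,i}$ was revealed form an initial segment $\{1,\dots,k_i\}$. Individual $i$ contributes to $W$ only if $k_i>n/2$, which requires at least $n$ visits with that individual. Its contribution is then

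$$(S_{i,k_i}-\Delta_{k_i})-(S_{i,n/2}-\Delta_{n/2})\le2(\sigma+2)+\sigma\le4\sigma.$$

Hence, on the same event,

$$W\le4\sigma Q/n. \tag{8}$$

Second, fix a path and condition on $\mu$. As visits are made, the value of $W$ for that path evolves as a martingale with at most $Q$ increments, each in an interval of length 2. It exceeds $2\sqrt{nQ}$ with probability at most $e^{-2n}$. A union bound over the $4^n$ paths shows that, with probability at least $0.99$, the output path satisfies

$$W\le2\sqrt{nQ}. \tag{9}$$

With positive probability (7), (8) and (9) all hold. From (7) and (9) we get $Q\ge c\kappa n$. From (7) and (8) we get $Q\ge c\min(n^2\sqrt\kappa/\sigma,\ n^2\kappa)=cn^2\sqrt\kappa/\sigma$. Together these give (6). ∎

### A.2 Compressing the tree

Put $Q_0=\lceil n^2/\gamma^2\rceil$ and $H=100(Q_0+2n)^2$. We give each node a *name* in $[H]$. The root has name 1. If a node has depth $d$ and name $h$, its child by the letter $e$ has name $\psi(d,h,e)$, where $\psi$ is a uniformly random function.

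The variables $\mu$ and $\xi$ are now drawn independently for each pair $(d,h)$ with $d$ even. They are shared by all nodes with that depth and name. Displays and validity are defined as before.

A *state* is a tuple $(d,h,i,s,g)$. Here $s$ is an integer score with $|s|\le\sigma+2$, and $g\in\{-1,0,1\}$ is a pending increment. For $d<2n$, the successor under a letter $e$ has depth $d+1$, name $\psi(d,h,e)$ and the same individual. The remaining entries are as follows.

- For even $d$, the display is $o=\xi_{(d,h),i}\mathbf 1\{|s|\le\sigma\}$. The successor has score $s$ and pending increment $eo$.
- For odd $d$, the display is $s/(\sigma+2)$. The successor has score $s+(g-e)\mathbf 1\{|s|\le\sigma\}$ and pending increment 0.

States of depth $2n$ have display zero. Starting from $(0,1,i,0,0)$, these rules reproduce the displays of individual $i$.

Let $\Sigma$ be the set of all states, and put $M=100Q_0|\Sigma|+N+2Q_0$. Independently of everything else, assign *tags* by a uniformly random injection $\Sigma\to[M]$. Set

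$$\delta^{-1}=(\sigma+2)\lceil2(M+1)/\gamma\rceil,\qquad \text{label}=\text{display}+\delta\cdot\text{tag}.$$

Labels lie in $\delta\mathbb Z\cap[-1,3/2]$. Displays are multiples of $1/(\sigma+2)$, so a label determines both the display and the tag. We also have

$$\delta(M+1)\le\gamma/2,\qquad \delta^{-1}\le(n/\gamma)^C. \tag{10}$$

Define a table $F$ on $\delta\mathbb Z$. If $\lambda$ is the label of a state of depth less than $2n$, let $F(\lambda-2e)$ be the label of its successor under $e$. The arguments for $e=1$ and $e=-1$ lie in disjoint intervals. All other entries are zero.

**Lemma A.3.** *Suppose that an algorithm is given the $N$ initial labels, reads at most $Q$ entries of $F$, and outputs a valid path with probability at least $1/2$. Then (6) holds.*

**Proof.** We may assume $Q\le Q_0$. We give the algorithm a stronger query. It submits a tag and a letter. If the tag belongs to no state, it is refused. Otherwise the algorithm receives the labels of that state and of its successor, if there is one.

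A tree player simulates this as follows. It gives each visited pair $(v,i)$, including the pairs at the root, a tag chosen uniformly among those not yet shown or refused. It answers a query on a shown tag by visiting the appropriate child. It refuses every other tag.

To couple the two experiments, reveal $\psi$ and the tags only when needed. A word draws its name when it is first visited or, at the end, when it is a prefix of the output. If the name is new at that depth, attach the tree variables of that word to it. This produces the correct law for the compressed game, and the replies and the validity of the output agree in the two experiments, until one of two events occurs.

The first is that two distinct words of the same depth draw the same name. At most $Q_0+2n$ names are drawn, so this has probability at most $1/100$.

The second is that the algorithm submits a tag that belongs to a state but has not been shown. Given the past, the remaining states have uniformly distributed tags among those neither shown nor refused. So this has probability at most $Q_0|\Sigma|/(M-N-2Q_0)=1/100$.

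The tree player therefore succeeds with probability at least $0.48$, and Lemma A.2 applies. ∎

### A.3 Gradient steps in the plane

Let $\beta>0$ be a small absolute constant, and define $\beta'$ by $1-\beta'=(1+\beta)^{-2}$. Let $u$ be an integer such that

$$\theta:=(1+\beta)^{-u}\le\delta^3. \tag{11}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and has compact support in $(-1/2,1/2)$. Interpolate the table by $\tilde F(y)=\sum_{k\in\mathbb Z}F(k\delta)\chi(y/\delta-k)$. We use three kinds of potential:

$$P^{e}(x)=-2ex_1\ \ (e=\pm1),\qquad P^{\rm write}(x)=\theta x_2\tilde F(x_1),\qquad P^{\rm stretch}(x)=\tfrac12(\beta x_2^2-\beta'x_1^2).$$

The *box* of a label $\lambda$ is the set $\{|x_1-\lambda|\le\delta/4,\ |x_2|\le\theta\delta/4\}$.

**Lemma A.4.** *Let $\lambda$ be the label of a state of depth less than $2n$, and let $\lambda'$ be the label of its successor under $e$. Apply $x\mapsto x+\nabla P(x)$ with $P=P^e$, then with $P^{\rm write}$, and then $u$ times with $P^{\rm stretch}$. This maps the box of $\lambda$ into the box of $\lambda'$ with its coordinates exchanged. All intermediate points have norm less than 5.*

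**Proof.** The first step puts $x_1$ within $\delta/4$ of $\lambda-2e$. There $\tilde F=\lambda'$ and $\tilde F'=0$, so the second step fixes $x_1$ and adds $\theta\lambda'$ to $x_2$. The remaining steps multiply $x_2$ by $1/\theta$ and $x_1$ by $\theta^2$. At the end, $|x_2-\lambda'|\le\delta/4$ and $|x_1|\le4\theta^2\le\theta\delta/4$. Throughout, $|x_1|\le4$ and $|x_2|\le2$. ∎

A *period* consists of these $u+2$ steps, the same steps with the coordinates exchanged, and one step with potential zero. It processes two letters and has odd length $L=2u+5$. Two of its $L$ phases offer a choice of $e$.

The next lemma provides a clock that makes the logistic loss select the phases in order. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\omega=-e^{-\mathrm i\pi/L},\qquad C_k(x)=\langle\omega^{k+1}-\omega^k,x\rangle\quad(k\in\mathbb Z/L\mathbb Z).$$

The gradient step of $C_k$ is the translation that takes $\omega^k$ to $\omega^{k+1}$.

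**Lemma A.5.** *If $\|x-\omega^k\|\le L^{-2}$ and $k'\ne k$, then $\ell(C_{k'}(x))-\ell(C_k(x))\ge2/(11L^2)$.*

**Proof.** Since $L$ is odd, $\omega$ is a primitive $L$-th root of unity. With $\varphi=\pi/(2L)$, we have $\omega-1=-2\cos\varphi\,e^{-\mathrm i\varphi}$. Hence

$$C_{k'}(\omega^k)=-2\cos\varphi\,\cos(\arg\omega^{k'-k}-\varphi).$$

For $k'\ne k$, the last angle is at distance at least $3\varphi$ from $2\pi\mathbb Z$. Therefore

$$C_{k'}(\omega^k)-C_k(\omega^k)\ge2\cos\varphi\,(\cos\varphi-\cos3\varphi)=2\sin^2(\pi/L)\ge8/L^2.$$

The function $C_{k'}-C_k$ is 4-Lipschitz, so it is at least $4/L^2$ at $x$. Both $C_k(x)$ and $C_{k'}(x)$ lie in $[-3,3]$, where $\ell'\ge1/22$. ∎

### A.4 Proof of Theorem 2.1

**Parameters.** Take $u=\lceil C_1\Lambda\rceil$ and $L=2u+5$. Put $w=1/(1000L^2)$ and $\gamma=2\alpha/w$. Let $n$ be the largest even integer with $nL\le T$.

Since $n/\gamma\le T/\alpha$, (10) implies (11) when the absolute constant $C_1$ is large enough. The hypotheses on $T$ and $\alpha$ ensure that $n$ is large and that $\gamma\le2^{-18}$.

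**Discriminators.** Fix a smooth cutoff $\zeta$ that equals 1 on the unit disc and vanishes outside the disc of radius 2. Let $\rho\ge5$ be a large absolute constant, and put $x_c=(5\rho,0)$. For each phase $k$ and each potential $P$ offered in that phase, include the discriminator

$$D(x)=\ln2+\zeta\Big(\frac x\rho\Big)\big(P(x)-\ln2\big)+\zeta\Big(\frac{x-x_c}\rho\Big)\big(C_k(x-x_c)-\ln2\big).$$

There are $K=L+2$ of them. The two cutoff terms have disjoint supports inside the disc $\Omega$ of radius $8\rho$ about the origin.

A term with a linear potential has Hessian $O(1/\rho)$. A stretch term has Hessian $O(\beta+\rho^{-2})$. A write term has Hessian $O(\rho\theta\delta^{-2}+\rho^{-2})=O(\rho\delta+\rho^{-2})$. Take $\rho$ large, $\beta$ small, and the lower bound on $n$ large, so that $\delta$ is small. Then all Hessians have norm at most $1/2$. Values and gradients are bounded by an absolute constant $B\ge8\rho$.

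Each layer is consequently a diffeomorphism with Jacobian determinant in $[1/4,9/4]$. It is the identity outside $\Omega$, so it preserves $\Omega$.

**Densities.** Let $p_*=\mathcal N(x_*,I_2)$, with $\|x_*\|$ large enough that $3B\,p_*(\Omega)\le\alpha$. Put

$$p_0=\tfrac12p_*+(\tfrac12-w)\,p_{\rm clock}+\frac wN\sum_{i=1}^Np^{(i)}.$$

Here $p_{\rm clock}$ is a fixed smooth density supported within $L^{-2}$ of $x_c+\omega^0$. Each $p^{(i)}$ is a translate of one fixed smooth density, supported in the box of the initial label of individual $i$. This proves part 1. Knowing $p_0$ reveals no more than the initial labels.

**Condition (3).** Let $p$ be the density after any $t\le T$ layers. Outside $\Omega$ we have $p=p_*/2$, so $\mathcal D=\ln2=D_j$ there. On $\Omega$,

$$\tfrac12(4/9)^T\min_\Omega p_*\ \le\ p\ \le\ 4^T\sup p_0.$$

In particular, $\mathcal D$ is bounded. Now let $\|x_*\|\to\infty$ with the other parameters fixed. On $\Omega$, uniformly over the tables and the sequences of layers,

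$$p_*=e^{-\|x_*\|^2/2+O(\|x_*\|)},\qquad e^{\mathcal D}\le e^{O(\|x_*\|)},\qquad |\mathcal D|=O(\|x_*\|^2).$$

The integral in (3) therefore tends to zero. Enlarging $\|x_*\|$ proves part 2.

**An $\alpha$-run yields a valid path.** The real data and the component $\frac12p_*$ together change any difference $R_t(j)-R_t(j')$ by at most $3B\,p_*(\Omega)\le\alpha$.

Suppose that the run has followed the phases in order so far, and that phase $k$ is due. The clock then lies within $L^{-2}$ of $x_c+\omega^k$ and has mass at least $1/4$. By Lemma A.4, the components $p^{(i)}$ have been carried to the disc of radius 5, where every potential has absolute value at most 10. By Lemma A.5, the loss of any discriminator of another phase exceeds that of any discriminator of phase $k$ by at least

$$\frac1{22L^2}-20w-\alpha>\alpha.$$

By induction, an $\alpha$-run follows the phases for $n$ periods and so chooses $2n$ letters.

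Consider a choice made after the word $v$. By symmetry, suppose that the labels are held in the first coordinate. Let $\bar x_1$ be the mean of that coordinate over the $N$ transported components. Lemma A.4 and (10) give $|\bar x_1-\bar o(v)|\le\gamma/2$.

The two candidates have the same clock term, and $\ell(-y)-\ell(y)=-y$. So the loss of the letter $e$ minus the loss of $-e$ is at least $-2ew\bar x_1-\alpha$. For the chosen letter this difference is at most $\alpha$. Hence $e\bar x_1\ge-\alpha/w=-\gamma/2$, and $e\,\bar o(v)\ge-\gamma$. The path is valid.

**Counting evaluations.** The discriminators depend on the random instance only through $\tilde F(x_1)$ and $\tilde F(x_2)$. An evaluation at any point is therefore determined by at most two entries of $F$. Lemma A.3 gives (6) with $2Q$ in place of $Q$. Substituting $n\ge cT/\Lambda$, $\gamma\le C\Lambda^2\alpha$ and $\ln n\le\Lambda$ proves part 3. ∎

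## B. The reweighted pool

Notation in this appendix is independent of Appendix A. A *query* is a function $f$ of the input $Z$ with values in $[-1,1]$, and we write $Pf=\mathbb Ef(Z)$. The answer "yes" is correct if $Pf\ge-\alpha$. The answer "no" is correct if $Pf\le\alpha$.

**Lemma B.1.** *Let $\alpha\in(0,1/2)$. Suppose that a deterministic procedure chooses queries from the previous answers, and that on every sequence of answers it asks at most $k$ queries and receives at most $H$ yeses. Then a pool of $O\big((\sqrt H/\alpha+\ln(k/\alpha)/\alpha^2)\ln^4(k/\alpha)\big)$ independent inputs suffices to answer all queries correctly with probability at least $0.95$.*

**Proof.** Put $J=\lceil\log_2\alpha^{-2}\rceil$, $\Gamma=\lceil C\ln(k/\alpha)\rceil$ and $\tau=\alpha/(3\Gamma)$. We take $C$ large, so that in particular $\Gamma\ge J+1$. Use blocks $j=0,\dots,J$ of sizes

$$m_j=\Big\lceil4\Gamma^3\tau^{-1}\sqrt{2^{J+1}+H\mathbf 1\{j=0\}}\Big\rceil.$$

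Block $j$ has a weight function $w_j$ with values in $[0,2]$, initially equal to 1. Let $e_j(f)$ be the average of $w_jf$ over that block.

A *test* of a number $y$ returns 1 with probability $1/(1+e^{-\Gamma y/\tau})$, and 0 otherwise. It *misfires* if it returns 1 with $y<-\tau$, or 0 with $y>\tau$. Start with $Y=0$ and answer each query $f$ as follows.

> **Algorithm 1.**
>
> 1. For $j=1,\dots,J$ and $s=\pm1$, test $s(e_j(f)-e_{j-1}(f))-2\tau$. Stop at the first 1, which we call an *alarm*.
> 2. On an alarm $(j,s)$, add $2\tau sf/3$ to $w_{j-1}$ and subtract $\tau sf/3$ from $w_j$. Clip both to $[0,2]$, and add $2^j$ to $Y$. Abort if $Y\ge2^J$. Otherwise return to step 1.
> 3. After a pass with no alarm, test $e_0(f)$. Answer "yes" if the test returns 1, and "no" otherwise.

We always have $Y\le2^{J+1}$. There are at most $(2J+1)(k+2^J)$ tests, and each misfires with probability at most $e^{-\Gamma}$.

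*Accuracy.* An alarm with $j=J$ causes an abort. A run that does not abort therefore agrees with the run that uses the same coins but forces those tests to return 0. That run is independent of block $J$ and has $w_J=1$. By Hoeffding's inequality, all its queries satisfy $|e_J(f)-Pf|\le\tau$, except with probability $2ke^{-m_J\tau^2/2}$.

Without a misfire, a pass with no alarm gives $|e_0(f)-e_J(f)|\le3J\tau$. Since $(3J+2)\tau\le\alpha$, all answers are then correct. For large $C$, these exceptional events have total probability at most $0.02$. It remains to bound the probability of an abort.

*Stability.* The transcript of test outcomes determines the queries and the weight functions. Given the earlier outcomes, replacing one point of block $j$ changes the logit of a test by some $d$ with $|d|\le h_j:=4\Gamma/(\tau m_j)$.

Let $X$ be the outcome of that test, and let $p$ be its mean before the replacement. The likelihood ratio of the outcome is $e^{dX}/(1+p(e^d-1))$. For $1\le q\le\Gamma$ we have $|qd|\le1/2$, and

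$$\mathbb E\left[\frac{e^{qdX-q^2h_j^2X}}{(1+p(e^d-1))^q}\right]=\frac{1+p(e^{qd-q^2h_j^2}-1)}{(1+p(e^d-1))^q}\le1.$$

Indeed, the numerator is at most $1+pqd$, because $e^{y-y^2}\le1+y$ for $|y|\le1/2$. The denominator is at least $1+pqd$ by Bernoulli's inequality.

At most $2^{J+1-j}+H\mathbf 1\{j=0\}$ tests that involve block $j$ return 1. Fix a point $z$ of that block, and let $\mathcal L_z$ be the likelihood ratio of the whole transcript when $z$ is replaced by an independent copy. Iterating the last inequality gives

$$\mathbb E\mathcal L_z^q\le\exp(q^22^{-j}\Gamma^{-4}).$$

Also $\mathbb E\mathcal L_z=1$. Set $w_z^*=\min(\mathcal L_z,2)$. Taking $q=2$ and $q=\Gamma$ gives

$$\mathbb E(w_z^*-1)^2\le5\cdot2^{-j}\Gamma^{-4},\qquad \mathbb E|\mathcal L_z-w_z^*|\le6\cdot2^{-\Gamma}. \tag{12}$$

After the replacement, the transcript has its original law and is independent of $z$. Hence every bounded function $U$ determined by the transcript satisfies

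$$\mathbb E[\mathcal L_zU(z)]=\mathbb E[PU]. \tag{13}$$

*Few alarms.* For an alarm $(j,s)$ on $f$, put $u_{j-1}=2^jsf$ and $u_j=-2^jsf$, and put $u_l=0$ for all other $l$. Let $U_l$ be the sum of $u_l$ over all alarms. Then $\sum_lU_l=0$ and $|U_l|\le2^{J+1}$.

The update is $w_l\leftarrow\mathrm{clip}(w_l+\tau2^{-l}u_l/3)$, and clipping does not increase the distance to $w_z^*$. Expanding $(w_l(z)-w_z^*)^2$ and summing over alarms gives, for each $z$ in block $l$,

$$-\sum_{\rm alarms}u_l(z)w_l(z)\le\frac{3\cdot2^l}{2\tau}(w_z^*-1)^2-w_z^*U_l(z)+\frac{\tau2^{-l}}6\sum_{\rm alarms}u_l(z)^2.$$

Here $w_l$ is the weight just before the alarm. Average over each block and sum over $l$. The left side becomes $\sum_{\rm alarms}2^js(e_j(f)-e_{j-1}(f))$, which is at least $\tau Y-5Y\mathbf 1\{\text{some test misfires}\}$. The last term on the right contributes at most $\tau Y/2$.

Take expectations and use (12), (13) and $\sum_lU_l=0$:

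$$\frac\tau2\,\mathbb EY\le\frac{15(J+1)}{2\tau\Gamma^4}+6(J+1)2^{J+1-\Gamma}+5\cdot2^{J+1}\Pr(\text{some test misfires})\le\frac9{\tau\Gamma^3}.$$

The last step holds for large $C$. Thus $\mathbb EY\le162\cdot2^J/\Gamma$. By Markov's inequality, the probability of an abort is at most $162/\Gamma\le0.03$. ∎

**Proof of Theorem 3.2.** Estimate all $K$ numbers $\mathbb E_{p_*}\ell(-D_j)$ once, from $O_B(\ln(2K)/\alpha^2)$ real samples. With probability at least $0.95$, every estimate $\hat r_j$ has error at most $\alpha/8$. Condition on these samples.

Put $A=2(B+1)$. In round $t$, the function

$$\phi_j(z)=\hat r_j+\ell\big(D_j(G_{t-1}(z))\big)$$

takes values in $[0,A]$. We apply Lemma B.1, with accuracy $\alpha/(4A)$ and one pool for all rounds, to the following bisection.

Start with $[y_-,y_+]=[0,A]$ and an arbitrary incumbent index. At the midpoint $y$, ask the queries $(y-\phi_j)/A$ for $j=1,\dots,K$ until the first yes. If there is one, make that $j$ the incumbent and set $y_+=y$. Otherwise set $y_-=y$.

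When all answers are correct, the incumbent has $P\phi_j\le y_++\alpha/4$, and every index has $P\phi_j\ge y_--\alpha/4$. After $\lceil\log_2(4A/\alpha)\rceil$ bisections, $y_+-y_-\le\alpha/4$. Allowing for the errors in $\hat r_j$, the incumbent has excess loss at most $\alpha$, and we take it as $j_t$.

Over all rounds there are at most $H=T\lceil\log_2(4A/\alpha)\rceil$ yeses and $KH$ queries. With $G_{t-1}(z)$ cached, each round needs $K$ evaluations per pool point, and these also supply the gradient for the next layer. Multiplying the pool size of Lemma B.1 by $KT$ gives the stated bound. ∎
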